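\documentclass[letterpaper,10pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ut}{\widetilde{U}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[Needlet $U$-statistics of growing degree]{On the largest degree in high-frequency central limit theorems for needlet $U$-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Poisson needlet $U$-statistics of Bourguin and Durastanti on a compact manifold when the degree $n$ tends to infinity with the number $K$ of needlets. The density is bounded above and below, and its standardized needlet coefficients are $o(n)$. We show that, outside an explicit critical case, every limit of the standardized statistic is Gaussian, with a variance that is given by an entropy formula and may be smaller than one. For asymptotically equal cubature weights, this yields sharp thresholds for the degree in the central limit theorem. When the needlet coefficients are negligible and each pixel contains many more than $n$ points, the threshold is $\frac12\log K$, and beyond it the limiting variance follows an arcsine law. We also determine the threshold for sparser samples and, in a range of intensities, its worst-case value over a Besov ball. The thresholds are the same for samples of fixed size much larger than $n^2$. A lognormal example shows that the condition $o(n)$ cannot be relaxed to $O(n)$.
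\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivations and overview of the literature}
Needlets are wavelets on spheres and other compact manifolds that are well localized in space and in frequency \cite{NPW,GM}. Normal approximations for the needlet coefficients of a Poisson process were obtained in \cite{DMP} (see \cite{CD} for a recent extension), and for $U$-statistics of degree two in \cite{BDMP}. Bourguin and Durastanti \cite{BD} considered an arbitrary degree $n$. Let $\psi_{j,1},\dots,\psi_{j,K_j}$ be the needlets of level $j$ and scale parameter $B$ on a manifold of dimension $d$, and let $N_j$ be a Poisson process with control measure $\mu_j(dx)=R_jf(x)dx$. Their statistic is
\begin{equation}\label{eq:U}
U_j=\sum_{k=1}^{K_j}U_{j,k},\qquad
U_{j,k}=\sum_{(x_1,\dots,x_n)\in N_{j,\neq}^n}\psi_{j,k}(x_1)\cdots\psi_{j,k}(x_n),
\end{equation}
where the inner sum runs over $n$-tuples of distinct points. Up to the factor $R_j^n$, it is an unbiased estimator of $\sum_k\beta_{j,k}^n$, where $\beta_{j,k}=\int\psi_{j,k}f\,dx$. Write
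\[
\sigma_j^2=\Var U_j,\qquad \Ut_j=(U_j-\E U_j)/\sigma_j .
\]
For a density of Besov smoothness $s$, the results of \cite{BD} are expressed through the effective sample size and the effective sample variance,
\[
\Lambda_j=R_jB^{-jd},\qquad S_j=R_jB^{-j(2s+d)} .
\]
In particular, when $S_j=O(1)$ and $\Lambda_j\to\infty$, they bound the Wasserstein distance $d_W(\Ut_j,Z)$ to a standard normal variable $Z$ by a multiple of $B^{-jd/2}$. The degree is fixed, and the constant depends on it in an unspecified way.

We ask how large the degree can be before the central limit theorem fails. Degrees of order $\log K_j$ are of particular interest, because they are the smallest for which the $\ell^n$ norm of $(\beta_{j,k})_k$ is equivalent to its maximum norm. We find that there is a sharp threshold, and that it depends on both $\Lambda_j$ and $S_j$.

Several earlier works allow a growing degree. A single summand $U_{j,k}$ is, up to a factor $n!$, an elementary symmetric polynomial. Such polynomials of increasing order were studied in \cite{HS,vEH,Major}, and we share with \cite{HS,Major} the use of Cauchy's formula on a saddle-point circle. For high-dimensional statistics analogous to \eqref{eq:U}, He, Xu, Wu and Pan \cite[Remark 2.3]{HXWP} note that, for independent coordinates, the degree may grow like some positive power of a logarithm. The fourth moment bounds on a single Poisson chaos \cite{DP,DVZ} hold with constants independent of the order. They provide sufficient conditions, which we discuss in Section \ref{sec:interp}. Finally, central limit theorems are known to fail at a logarithmic threshold for sums of independent random exponentials \cite{BKL,BBM}, because the second moment comes from values too rare to be observed. The same mechanism operates here, but the summands oscillate, are dependent, and are built on the Poisson space, where hypercontractivity is not available. We are not aware of an earlier sharp threshold for \eqref{eq:U}.

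\subsection{Framework and main results}
Let $\M$ be a smooth compact connected Riemannian manifold without boundary, of dimension $d$ and volume one. Let $(u_q)$ be a real orthonormal basis of eigenfunctions of $-\Delta_\M$, with eigenvalues $\ell_q$. Fix $B>1$ and a smooth function $b\ge0$, $b\not\equiv0$, supported in $[B^{-2},B^2]$. The needlets are
\[
\psi_{j,k}=\sqrt{\lambda_{j,k}}\,M_j(\cdot,\xi_{j,k}),\qquad
M_j(x,y)=\sum_q b(\ell_qB^{-2j})u_q(x)u_q(y).
\]
We assume that the nodes $\xi_{j,k}$ are $cB^{-j}$-separated and $CB^{-j}$-dense, so that $K_j\asymp B^{jd}$, and that $\lambda_{j,k}\asymp B^{-jd}$. Exactness of the cubature is not needed. The weights are called \emph{balanced} if $\max_k\lambda_{j,k}/\min_k\lambda_{j,k}\to1$. Examples are regular grids on tori and well-separated spherical designs \cite{BRV}. The local profile of a needlet is
\[
\Psi(u)=(2\pi)^{-d}\int_{\R^d}b(|y|^2)e^{iu\cdot y}dy,\qquad
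\overline\Psi=\Psi/\|\Psi\|_{L^2(\R^d)} .
\]

Fix $s>0$ and $L_0>1$. Let $\F$ be the set of probability densities with $f\ge1/L_0$ and $\|f\|_{\mathcal B^s_{\infty,\infty}}\le L_0$ (see Subsection \ref{sub:besov}). Both the density $f=f_j$ and the degree $n=n_j$ may depend on $j$. The standardized needlet coefficients are
\[
\theta_{j,k}=\frac{\sqrt{R_j}\,\beta_{j,k}}{(\int\psi_{j,k}^2f\,dx)^{1/2}},\qquad
\Theta_j=\Theta_j(f)=\max_k|\theta_{j,k}| .
\]
On $\F$ one has $\Theta_j^2\le CS_j$. Finally, let $\Phi(\rho)=\rho\log\rho-\rho+1$.

\subsubsection{Main results: Poissonized case}
The first theorem describes the role of the effective sample size.

\begin{theorem}\label{thm:A}
Let $f_j\in\F$ and $n_j\to\infty$. In {\rm(i)} and {\rm(ii)}, assume that the weights are balanced, that $n_j\Theta_j^2\to0$ (which holds if $n_jS_j\to0$), and that $n_j/\log K_j\to\gamma\in[0,\infty]$. Then $d_W(\Ut_j,\sqrt v\,Z)\to0$, where $v$ is given as follows.
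\begin{enumerate}
\item[(i)] If $\Lambda_j/n_j\to\infty$, then
\[
v=\frac2\pi\arcsin\min\Big\{1,\frac1{\sqrt{2\gamma}}\Big\}.
\]
In particular, $\Ut_j$ converges in law to $Z$ if and only if $\gamma\le1/2$.
\item[(ii)] If $\Lambda_j\|f_j\|_\infty/n_j\to\alpha\in(0,\infty)$, then $v=\pi^{-1}|\{\omega\in[0,\pi]:\gamma h_\alpha(\omega)<1\}|$, where
\[
h_\alpha(\omega)=\alpha\int_{\R^d}\Phi\big(|1+\alpha^{-1/2}e^{i\omega}\overline\Psi(u)|^2\big)du .
\]
In particular, $v=1$ if and only if $\gamma\max\{h_\alpha(0),h_\alpha(\pi)\}\le1$.
\item[(iii)] If $\Lambda_j/n_j\to0$ and $n_j\log(n_j/\Lambda_j)/\log K_j\to\gamma'\in[0,\infty]\setminus\{1\}$, then $v=1$ for $\gamma'<1$ and $v=0$ for $\gamma'>1$.
\end{enumerate}
\end{theorem}

In each case $d_W(\Ut_j,Z)\to(1-\sqrt v)\sqrt{2/\pi}$. For example, if $n_j\sim\log K_j$ in (i), then $\Ut_j$ has variance one but converges to $\mathcal N(0,1/2)$.

The second theorem describes the role of the size of the needlet coefficients, and hence of the regularity.

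\begin{theorem}\label{thm:B}
Assume that the weights are balanced, $n_j\to\infty$ and $\Lambda_j/n_j\to\infty$. Let $0\le T_j=o(n_j)$, let $x_j>0$ solve $x_j^2+T_jx_j=n_j$, and set
\[
\mathcal E_j=n_j+x_j^2+n_j\log\frac{n_j}{x_j^2},\qquad
\Delta_j=\sup\big\{d_W(\Ut_j,Z):f\in\F,\ \Theta_j(f)\le T_j\big\}.
\]
\begin{enumerate}
\item[(i)] If $\limsup\mathcal E_j/\log K_j<1$, then $\Delta_j\to0$.
\item[(ii)] If $\liminf\mathcal E_j/\log K_j>1$ and $T_j^2\le c_0S_j$, then $\liminf\Delta_j>0$. Here $c_0>0$ depends only on $\F$ and on the needlet system.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:ball}
Assume that the weights are balanced and that $\Lambda_j/\log K_j\to\infty$. Suppose that one of the following holds, and define $n_j^*$ accordingly:
\begin{enumerate}
\item[(a)] $S_j=o(\log K_j)$, and $n_j^*=\frac12\log K_j$;
\item[(b)] $S_j\asymp(\log K_j)^{1+\vartheta}$ with $0<\vartheta<1$, and $n_j^*=\log K_j/(\vartheta\log\log K_j)$.
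\end{enumerate}
Let $n_j/n_j^*\to\gamma\in(0,\infty)$. Then $\sup_{f\in\F}d_W(\Ut_j,Z)$ tends to zero if $\gamma<1$, and has a positive lower limit if $\gamma>1$.
\end{corollary}

These results follow from a single criterion, Theorem \ref{thm:main}, which requires neither smoothness nor balanced weights. Its hypothesis $\Theta_j=o(n_j)$ cannot be weakened to $O(n_j)$, by Proposition \ref{prop:lognormal}. We do not treat the critical cases excluded from the statements, and we do not give rates of convergence.

\subsubsection{Main results: de-Poissonized case}
For integer $R_j$, let $U_j'$ be the statistic \eqref{eq:U} computed from $R_j$ independent points of density $f_j$, and let $\Ut_j'$ be its standardization.

\begin{theorem}\label{thm:depoisson}
If $1/L_0\le f_j\le L_0$, $n_j\to\infty$, $\Theta_j=o(n_j)$ and $n_j^2=o(R_j)$, then $d_W(\Ut_j,\Ut_j')\to0$. Hence Theorems \ref{thm:A} and \ref{thm:B} and Corollary \ref{cor:ball} hold for $\Ut_j'$ whenever $n_j^2=o(R_j)$.
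\end{theorem}

\subsection{Application to tests on a resolution level}
Global thresholding \cite{Dur,BD} uses statistics such as $U_j$ to decide whether level $j$ carries any signal. Take $f\equiv1$, so that $\E U_j=0$, and assume the setting of Theorem \ref{thm:A}(i) with $\gamma<\infty$. The test that rejects when $U_j>z\sigma_j$, with $z>0$, has asymptotic size $\Prob(Z>z/\sqrt v)$. This is below the nominal level as soon as $\gamma>1/2$. By the last assertion of Theorem \ref{thm:main}, replacing $\sigma_j$ by $(\sum_kU_{j,k}^2)^{1/2}$ restores the nominal level for every finite $\gamma$.

\subsection{Plan of the paper}
Section \ref{sec:prel} collects the background material. Section \ref{sec:main} states and proves the general criterion and deduces the results above. Section \ref{sec:interp} contains comparisons and the lognormal example. The estimates on single summands and on pairs of summands are proved in Section \ref{sec:aux}.

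\section{Preliminaries}\label{sec:prel}
From now on we often omit the index $j$. Constants $c,C$ depend only on the needlet system, on $s$ and on $L_0$. Estimates are meant for large $j$ and are uniform in $k$. All arguments apply along any sequence of levels tending to infinity. We always assume that $1/L_0\le f\le L_0$.

\subsection{Poisson random measures and $U$-statistics}
We refer to \cite{LP} for the following facts. Let $N$ be a Poisson process with finite control measure $\mu$. For bounded complex $g$,
\begin{equation}\label{eq:pgf}
\E\prod_{x\in N}g(x)=\exp\int(g-1)d\mu .
\end{equation}
For bounded $\rho\ge0$, the variable $L[\rho]=e^{-\int(\rho-1)d\mu}\prod_{x\in N}\rho(x)$ is the density of the Poisson law with control $\rho\mu$ with respect to the law of $N$. Under this new law,
\begin{equation}\label{eq:tilt}
\log L[\rho]\ \text{ has mean }\int\Phi(\rho)d\mu\ \text{ and variance }\int\rho\log^2\rho\,d\mu .
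\end{equation}
By \eqref{eq:pgf},
\begin{equation}\label{eq:hell}
\E\sqrt{L[\rho]L[\rho']}=\exp\Big(-\frac12\int(\sqrt\rho-\sqrt{\rho'})^2d\mu\Big).
\end{equation}
The multiple integrals $I_p$ of different orders are orthogonal, and $\E I_p(\varphi^{\otimes p})^2=p!\|\varphi\|_{L^2(\mu)}^{2p}$. The conditional expectation of $I_p(\varphi^{\otimes p})$ given the restriction of $N$ to a set $A$ is $I_p((\varphi\one_A)^{\otimes p})$. For bounded $\varphi$ and $\theta=\int\varphi\,d\mu$, the chaos expansion of \cite{RS} reads
\begin{equation}\label{eq:chaos}
\sum_{N^n_{\neq}}\varphi^{\otimes n}=\sum_{p=0}^n\binom np\theta^{n-p}I_p(\varphi^{\otimes p}).
\end{equation}

\subsection{Normal approximation under local dependence}
A dependency graph for $(Y_k)$ is a graph on the indices such that any two disjoint sets of indices with no edge between them carry independent subfamilies. Let $\mathcal N_k$ consist of $k$ and its neighbours. The following is a case of \cite[Theorem 1]{BKR}; for $v=0$ it is trivial.

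\begin{theorem}[Barbour, Karo\'nski, Ruci\'nski]\label{thm:BKR}
For each $j$, let $(Y_k)$ be a finite family of bounded centered variables with a dependency graph. If $\Var\sum_kY_k\to v<\infty$ and
\[
\sum_k\sum_{l\in\mathcal N_k}\sum_{i\in\mathcal N_k\cup\mathcal N_l}\big(\E|Y_kY_lY_i|+\E|Y_kY_l|\,\E|Y_i|\big)\to0,
\]
then $\sum_kY_k$ converges in law to $\sqrt v\,Z$.
\end{theorem}

\subsection{Needlets on compact manifolds}
For every $\eta>0$, by \cite[Lemma 4.1]{GM},
\begin{equation}\label{eq:loc}
|M_j(x,y)|\le C_\eta B^{jd}(1+B^jd_\M(x,y))^{-\eta}.
\end{equation}
Regarding the radial function $\Psi$ as a function of $|u|$, we also have
\begin{equation}\label{eq:scaling}
\sup_{x,y}\big|B^{-jd}M_j(x,y)-\Psi(B^jd_\M(x,y))\big|\to0 .
\end{equation}
We recall the reason. If $b(y)$ is replaced by $e^{-py}$ with $p\ge1$, then \eqref{eq:scaling} is the short-time asymptotics of the heat kernel \cite[Chapter VI]{Chavel}. By the Weierstrass theorem, $b$ differs on $[0,\infty)$ from a finite combination of these exponentials by at most $\eps e^{-y}$. By the Cauchy--Schwarz inequality and the diagonal heat kernel bound, this error changes both terms of \eqref{eq:scaling} by $O(\eps)$.

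Set
\[
\Psi_k=B^{-jd}M_j(\cdot,\xi_k),\qquad
\varphi_k=\psi_k/\|\psi_k\|_{L^2(\mu)},\qquad
D_{kl}=B^jd_\M(\xi_k,\xi_l).
\]
Then $\theta_k=\int\varphi_k\,d\mu$. By \eqref{eq:loc} and \eqref{eq:scaling}, $B^{jd}\int\Psi_k^2dx\to\|\Psi\|_2^2$. Hence $\varphi_k=c_k\Psi_k$ with $c_k\asymp\Lambda^{-1/2}$, and
\begin{equation}\label{eq:phi}
\begin{gathered}
\|\varphi_k\|_\infty\le C\Lambda^{-1/2},\qquad \int|\varphi_k|d\mu\le C\Lambda^{1/2},\\
\int_{d_\M(x,\xi_k)\ge DB^{-j}}\varphi_k^2\,d\mu\le \frac{C_\eta}{(1+D)^{2\eta}},\qquad
\int|\varphi_k\varphi_l|d\mu\le \frac{C_\eta}{(1+D_{kl})^{\eta}}.
\end{gathered}
\end{equation}
By separation, at most $C(1+D)^d$ indices $l$ satisfy $D_{kl}\le D$. In particular $\sum_l(1+D_{kl})^{-d-1}\le C$.

\subsection{Besov spaces on compact manifolds}\label{sub:besov}
Let $e_j(f)$ be the uniform distance from $f$ to the span of $\{u_q:\ell_q\le B^{2j}\}$. We use the norm
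\[
\|f\|_{\mathcal B^s_{\infty,\infty}}=\|f\|_\infty+\sup_{j\ge0}B^{js}e_j(f).
\]
The set $\F$ is totally bounded in $C(\M)$, hence equicontinuous. For $f\in\F$ we have $|\beta_{j,k}|\le e_{j-1}(f)\|\psi_{j,k}\|_1\le CB^{-j(s+d/2)}$, which gives $\Theta_j^2\le CS_j$. Equicontinuity gives
\begin{equation}\label{eq:norm}
\|\psi_k\|^2_{L^2(\mu)}=R\lambda_{j,k}B^{jd}\|\Psi\|_2^2\,\big(f(\xi_k)+o(1)\big).
\end{equation}
Conversely, if $g$ is a linear combination of needlets of level $j$, then $\int g\,dx=0$ and $e_{j+1}(g)=0$. Hence $1+g\in\F$ as soon as $\|g\|_\infty\le cB^{-js}$.

\section{Main results}\label{sec:main}

\subsection{An entropy criterion}
Let $\T=\R/2\pi\mathbb Z$, equipped with the uniform \emph{probability} measure $d\omega$, and let $\mathcal I(x)=\int_\T e^{x\cos\omega}d\omega$ be the modified Bessel function of order zero. Define $r_k>0$ and $a_k$ by
\[
r_k^2+|\theta_k|r_k=n,\qquad a_k=\theta_kr_k .
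\]
If $n\to\infty$ and $\Theta=o(n)$, then $\min_kr_k\to\infty$. Set
\[
\rho_{k,\omega}=|1+r_ke^{i\omega}\varphi_k|^2,\qquad
H_k(\omega)=\int\Phi(\rho_{k,\omega})d\mu,\qquad
\nu_k(d\omega)=\frac{e^{2a_k\cos\omega}}{\mathcal I(2a_k)}d\omega .
\]
Thus $H_k(\omega)>0$ is the relative entropy of the Poisson process with control $\rho_{k,\omega}\mu$ with respect to $N$. Finally, let
\[
\tau^2=\sum_k\E U_{j,k}^2,\qquad w_k=\frac{\E U_{j,k}^2}{\tau^2},\qquad
W_k=\frac{U_{j,k}}{\|U_{j,k}\|_2},\qquad X_k=\frac{U_{j,k}}\tau=\sqrt{w_k}\,W_k .
\]
Let $\mathbf P_j$ be the law of a pair $(k,\omega)$ in which $k$ is drawn with probability $w_k$ and $\omega$ is then drawn from $\nu_k$.

\begin{theorem}\label{thm:main}
Assume that $1/L_0\le f_j\le L_0$, $n_j\to\infty$ and $\Theta_j=o(n_j)$. Suppose that, under $\mathbf P_j$, the variable
\[
Q_j=\frac{\log(1/w_k)}{H_k(\omega)}
\]
converges in law in $[0,\infty]$ to a variable $Q$ with $\Prob(Q=1)=0$. Let $v=\Prob(Q>1)$. Then $d_W(\Ut_j,\sqrt v\,Z)\to0$. Moreover, $\sigma_j^{-2}\sum_kU_{j,k}^2\to v$ in probability.
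\end{theorem}

Since $[0,\infty]$ is compact, $Q_j$ always converges along subsequences. In particular, if for some $c>0$ we have $\mathbf P_j(Q_j\ge1+c)\to1$, then the conclusion holds with $v=1$. If $\mathbf P_j(Q_j\le1-c)\to1$, it holds with $v=0$.

\begin{proof}
Proposition \ref{prop:decor}, applied with $g_k(x)=x$, gives $\sigma^2/\tau^2\to1$. It therefore suffices to study $\sum_k(X_k-\E X_k)$ and $\sum_kX_k^2$. Put $y_k=e^{-r_k}$ and $[x]_y=\max\{-y,\min\{x,y\}\}$.

\emph{Step 1: truncated second moments.} We claim that
\begin{equation}\label{eq:trunc}
\sum_k\E X_k^2\one\{|X_k|\le y_k\}\to v,\qquad
\sum_k\E X_k^2\one\{|X_k|\le1/y_k\}\to v .
\end{equation}
Let $\kappa_k=r_k^2\log(2+r_k^2/\Lambda)$ and fix a small $\eps>0$. Apply Proposition \ref{prop:tail} with $t=\log(1/w_k)\mp2r_k$, noting that $2r_k\le\eps\kappa_k$ for large $j$. It shows that each sum in \eqref{eq:trunc} differs from $\mathbf P_j(Q_j>1)$ by at most
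\[
\mathbf P_j\big(|Q_j-1|H_k(\omega)\le3\eps\kappa_k\big)+o(1).
\]
By Lemma \ref{lem:entropy}(b), this is at most
\[
\mathbf P_j(|\cos\omega|\le\eps^{1/4})+\mathbf P_j(|Q_j-1|\le C\sqrt\eps)+o(1).
\]
On $\{|\cos\omega|\le1/2\}$ the density of $\nu_k$ is at most $e^{|a_k|}/\mathcal I(2a_k)\le C$, so the first term is $O(\eps^{1/4})$. Letting $j\to\infty$ and then $\eps\to0$ proves \eqref{eq:trunc}. Since $|x|\le y_kx^2$ for $|x|>1/y_k$, it follows that
\begin{equation}\label{eq:gap}
\sum_k\E\big[\min\{X_k^2,|X_k|\}\one\{|X_k|>y_k\}\big]\to0,\qquad
\sum_k\E\big([X_k]_{y_k}^2\big)\to v .
\end{equation}

\emph{Step 2: removal of the large values.} Write
\[
X_k=[X_k]_{y_k}+([X_k]_1-[X_k]_{y_k})+(X_k-[X_k]_1).
\]
By \eqref{eq:gap}, the sum of the third terms tends to zero in $L^1$. By \eqref{eq:gap} and Proposition \ref{prop:decor}, the variance of the sum of the second terms tends to zero, and that of the sum of the first terms tends to $v$. We are left with $\sum_kY_k$, where $Y_k=[X_k]_{y_k}-\E[X_k]_{y_k}$.

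\emph{Step 3: localization.} Let $Y_{k,i}$ be the conditional expectation of $Y_k$ given the points of $N$ in the open ball of radius $2^iB^{-j}$ around $\xi_k$. Let $i_k=\lceil\log_2r_k\rceil$ and $Y_k^\circ=Y_{k,i_k}$. For $i\ge i_k$, estimate \eqref{eq:ned} gives
\[
\|Y_{k,i+1}-Y_{k,i}\|_2\le C_\eta\sqrt{w_k}\,2^{i(1-\eta)}.
\]
For fixed $i$ these differences are centered, and each is uncorrelated with all but $C2^{id}$ of the others. Taking $\eta=d+2$, we obtain
\[
\Big\|\sum_k(Y_k-Y_k^\circ)\Big\|_2\le C\sum_{i\ge\min_ki_k}2^{i(d/2+1-\eta)}\to0 .
\]

\emph{Step 4: normal approximation.} Joining $k$ and $l$ when $D_{kl}\le2(r_k+r_l)$ gives a dependency graph for $(Y_k^\circ)$. Also $|Y_k^\circ|\le2y_k$ and $\|Y_k^\circ\|_2\le\sqrt{w_k}$. Each triple in Theorem \ref{thm:BKR} is connected. Relabel it as $(k,l,i)$, with $r_k$ the largest of the three radii. Then $D_{kl},D_{ki}\le8r_k$, and the triple contributes at most $Cy_k(w_l+w_i)$. The total is at most
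\[
C\sum_ky_kr_k^d\sum_{l:D_{kl}\le8r_k}w_l
\le C\max_k\big(y_kr_k^{2d+1}\big)\sum_lw_l\sum_k(1+D_{kl})^{-d-1}\to0 .
\]
Hence $\Ut_j\to\sqrt v\,Z$ in law. Since $\E\Ut_j^2=1$, the convergence also holds in $d_W$.

\emph{Step 5: the sum of squares.} By \eqref{eq:gap}, $\Prob(\max_k|X_k|>1)\to0$ and $\sum_k([X_k]_1^2-[X_k]_{y_k}^2)\to0$ in $L^1$. The map $x\mapsto[x]_{y_k}^2$ is $1$-Lipschitz for large $j$. Proposition \ref{prop:decor} thus gives $\Var\sum_k[X_k]_{y_k}^2\le\max_ky_k^2+o(1)$. Hence $\sum_kX_k^2\to v$ in probability.
\end{proof}

\subsection{The thresholds}
We first estimate the weights $w_k$. By \eqref{eq:chaos},
\begin{equation}\label{eq:m}
\E U_{j,k}^2=n!\,\|\psi_k\|_{L^2(\mu)}^{2n}\,m(\theta_k),\qquad
m(\theta)=\sum_{q=0}^n\binom nq\frac{\theta^{2q}}{q!}\in\big[1,e^{2\sqrt n|\theta|}\big].
\end{equation}
Lemma \ref{lem:moment} and Stirling's formula give
\begin{equation}\label{eq:logm}
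\log m(\theta)=n-r^2+n\log(n/r^2)+O(\log n),\qquad\text{where } r^2+|\theta|r=n .
\end{equation}
Suppose that the weights $\lambda_{j,k}$ are balanced and $f\in\F$. For each $\delta>0$, by equicontinuity, at least $c_\delta K$ nodes satisfy $f(\xi_l)\ge(1-\delta)\|f\|_\infty$. Hence \eqref{eq:norm} and \eqref{eq:m} give
\begin{equation}\label{eq:w}
w_k\le K^{-1}m(\theta_k)\big(f(\xi_k)/\|f\|_\infty\big)^ne^{o(n)} .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:A}]
In cases (i) and (ii), $|a_k|\le\sqrt n\,\Theta\to0$. Thus $r_k^2\sim n$, $m(\theta_k)\to1$, and $\omega$ is asymptotically uniform. We always have $\mathbf P_j(w_k\le1/(nK))\le1/n$. Together with \eqref{eq:w}, this shows that
\[
\frac{\log(1/w_k)-\log K}{n}\to0,\qquad \frac{f(\xi_k)}{\|f\|_\infty}\to1
\]
in $\mathbf P_j$-probability.

In case (i), Lemma \ref{lem:entropy}(d) gives $H_k(\omega)/n\to2\cos^2\omega$ uniformly. Hence $Q=1/(2\gamma\cos^2\omega)$ with $\omega$ uniform, and $\Prob(Q>1)$ has the stated value.

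In case (ii), use normal coordinates at $\xi_k$, rescaled by $B^j$. By \eqref{eq:scaling} and \eqref{eq:norm}, locally uniformly in $u$,
\[
\varphi_k=(\Lambda f(\xi_k))^{-1/2}(\overline\Psi(u)+o(1)),\qquad d\mu=(1+o(1))\Lambda f(\xi_k)\,du .
\]
Formula \eqref{eq:J} and the bounds \eqref{eq:phi} then give $H_k(\omega)/n-h_\alpha(\omega)\to0$ in $\mathbf P_j$-probability. Hence $Q=1/(\gamma h_\alpha(\omega))$. Since $\Phi$ is strictly convex, $h_\alpha$ is a positive, strictly convex function of $\cos\omega$. Its level sets are therefore finite, and its maximum is attained at $0$ or $\pi$.

In case (iii), \eqref{eq:phi} gives $\Theta\le C\sqrt\Lambda=o(\sqrt n)$, so $r_k^2\sim n$. The norms $\|\psi_k\|_{L^2(\mu)}$ are comparable, so $\log(1/w_k)=\log K+O(n)$ by \eqref{eq:m}. Lemma \ref{lem:entropy}(a) gives $H_k\sim n\log(n/\Lambda)$. Hence $Q=1/\gamma'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
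(i) Take any sequence of admissible densities. The function $y\mapsto n+y+n\log(n/y)$ decreases on $(0,n]$, and $r_k\ge x$. Hence $\mathcal E\ge2n$ and, by \eqref{eq:logm},
\[
\log m(\theta_k)+2r_k^2\le\mathcal E+o(n).
\]
Lemma \ref{lem:entropy}(d) gives $H_k\le2r_k^2+o(n)\le2\log K$. By \eqref{eq:w},
\[
\log(1/w_k)-H_k\ge\log K-\mathcal E-o(n)\ge\eps\log K
\]
for some $\eps>0$. Thus $Q_j\ge1+\eps/2$, and $v=1$.

(ii) It suffices to find, within any subsequence, a further subsequence and admissible densities for which $v<1$. We may assume that $n/\log K\to\gamma$. If $\gamma>1/2$, take $f\equiv1$ and use Theorem \ref{thm:A}(i).

Assume now that $\gamma\le1/2$. We may replace $T$ by $\min\{T,n/\log n\}$, because $\mathcal E\sim n\log n$ whenever $n/\log n\le T=o(n)$. Then $x^2/\log n\to\infty$, and $\mathcal E\ge(1+\eps)\log K$ for some $\eps\in(0,1)$.

The number $\lceil e^{(2-\eps/2)x^2}\rceil$ is at most $K^{1-\eps/5}$. A greedy selection therefore gives a set $\mathcal A$ of this many indices such that $D_{il}\ge\log K$ for distinct $i,l\in\mathcal A$. For a small fixed $\delta>0$, let
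\begin{equation}\label{eq:spikes}
f=1+(1-\delta)\frac{T}{\sqrt R}\sum_{i\in\mathcal A}\frac{\psi_i}{\|\psi_i\|_{L^2(dx)}} .
\end{equation}
By \eqref{eq:loc}, $\|f-1\|_\infty\le CT\Lambda^{-1/2}\le C\sqrt{c_0}B^{-js}$, so $f\in\F$ if $c_0$ is small. Let $\varrho_{ki}$ be the cosine of the angle between $\psi_k$ and $\psi_i$ in $L^2(dx)$. Then
\[
\theta_k=(1-\delta+o(1))\,T\sum_{i\in\mathcal A}\varrho_{ki}.
\]
By \eqref{eq:phi} and the spacing of $\mathcal A$, we have $\Theta\le T$, and $\theta_k\ge(1-2\delta)T$ for $k\in\mathcal A$. Moreover, $|\theta_k|\le CT(1+\min_{i\in\mathcal A}D_{ki})^{-d}$. The set $\mathcal A'=\{k:|\theta_k|\ge1\}$ thus has at most $Cn|\mathcal A|$ elements.

Since $f\to1$ uniformly, the numbers $\|\psi_k\|_{L^2(\mu)}^{2n}$ agree up to factors $e^{o(n)}$. By \eqref{eq:m} and \eqref{eq:logm},
\[
\sum_{k\notin\mathcal A'}w_k
\le\frac{Ke^{o(n)}}{|\mathcal A|(1-2\delta)^{2n}m(T)}
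\le(1-2\delta)^{-2n}\exp\Big(\log K-\mathcal E+\frac\eps2x^2+o(n)\Big).
\]
As $x^2\le n\le(\frac12+o(1))\log K$, this tends to zero for small $\delta$. The indices in $\mathcal A'$ with $w_k\le1/(n^2|\mathcal A|)$ have total weight $O(1/n)$. So, with $\mathbf P_j$-probability tending to one, $k\in\mathcal A'$ and
\[
\log(1/w_k)\le\log|\mathcal A|+2\log n\le(2-\eps/3)x^2 .
\]
On $\mathcal A'$ we have $|a_k|\ge\sqrt n/2$, so $\cos^2\omega\to1$ in probability. Lemma \ref{lem:entropy}(d) then gives $H_k(\omega)/r_k^2\to2$ in probability. Since $r_k\ge x$, we conclude that $\mathbf P_j(Q_j\le1-\eps/7)\to1$. Hence $v=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ball}]
Apply Theorem \ref{thm:B}(i) with $T^2=CS$, for which every $f\in\F$ is admissible, and Theorem \ref{thm:B}(ii) with $T^2=c_0S$. In case (a), $x^2\sim n$ and $\mathcal E\sim2n$. In case (b), $T=o(n)$, $x\sim n/T$ and $\mathcal E\sim\vartheta n\log\log K$. In both cases $\mathcal E/\log K\to\gamma$.
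\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:depoisson}]
Let $U^{(\ell)}$ be the statistic computed from the first $\ell$ terms of an i.i.d.\ sequence of density $f$. We may take $U'=U^{(R)}$ and $U=U^{(P)}$, where $P$ is an independent Poisson variable of mean $R$. Write $(\ell)_n$ for the falling factorial. Hoeffding's formula \cite{Lee} gives
\[
\varsigma^2(\ell):=\Var U^{(\ell)}=\sum_{p=1}^n\binom np^2p!\,(\ell)_n(\ell-p)_{n-p}\,\delta_p,
\]
with constants $\delta_p\ge0$ independent of $\ell$. Each term contains at most $2n$ factors $\ell-i$ with $0\le i<n$. As $n=o(\sqrt R)$, the ratio $\varsigma^2(\ell)/\varsigma^2(R)$ tends to one uniformly for $|\ell-R|\le A\sqrt R$, for each fixed $A$. It is always at most $e^{4n|\ell-R|/R}$. Hence $\E\varsigma^2(P)\sim\varsigma^2(R)$.

Next, $\E[U\mid P]=(P)_nR^{-n}\E U$ has variance at most $(e^{n^2/R}-1)(\E U)^2$. Let $h=\sum_kt_k\varphi_k$ be the kernel of the first chaos of $U$, where $t_k\varphi_k$ comes from $U_{j,k}$. Then $\int h\,d\mu=n\E U$. The Cauchy--Schwarz inequality, \eqref{eq:phi} and Lemma \ref{lem:moment} give
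\[
\frac{n^2(\E U)^2}{R}\le\|h\|_{L^2(\mu)}^2\le C\sum_kt_k^2\le C\tau^2\max_kr_k^2e^{-r_k^2/2}=o(\tau^2).
\]
Since $\tau\sim\sigma$ by Proposition \ref{prop:decor}, we get $\Var\E[U\mid P]=o(\sigma^2)$ and $\varsigma(R)\sim\sigma$.

Finally, $\overline U^{(\ell)}=(U^{(\ell)}-\E U^{(\ell)})/(\ell)_n$ is a reverse martingale. So, uniformly for $|\ell-R|\le A\sqrt R$,
\[
\E\big(\overline U^{(\ell)}-\overline U^{(R)}\big)^2=\big|\Var\overline U^{(\ell)}-\Var\overline U^{(R)}\big|=o\big(\Var\overline U^{(R)}\big),
\]
and $(\ell)_n/(R)_n\to1$. Conditioning on $P$ and letting $A\to\infty$ gives $\Ut-\Ut'\to0$ in probability. Both variables have unit variance, so the convergence holds in $L^1$.
\end{proof}

\section{Some interpretations and comparisons with other results}\label{sec:interp}

Theorem \ref{thm:main} can be read as follows. The part of $\E U_{j,k}^2$ attached to the angle $\omega$ comes from configurations resembling a Poisson process with control $\rho_{k,\omega}\mu$. Such configurations have probability about $e^{-H_k(\omega)}$, and the sample offers about $1/w_k$ opportunities to see one. Only the angles with $H_k(\omega)<\log(1/w_k)$ contribute to the limit.

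A simple model for Theorem \ref{thm:A}(i) is $(Kn!)^{-1/2}\sum_{k\le K}\mathrm{He}_n(Z_k)$, where $\mathrm{He}_n$ is the Hermite polynomial and the $Z_k$ are independent standard normal variables. There the arcsine law reflects the Plancherel--Rotach asymptotics \cite[Section 8.22]{Szego}. In this model
\[
\frac{\E\,\mathrm{He}_n(Z)^4}{n!^2}=\sum_{p=0}^n\binom np^2\binom{2p}p=9^{n+o(n)},
\]
so the fourth cumulant diverges when $\gamma>1/\log9\approx0.455$. Thus, already in the model, a fourth moment criterion does not reach $\gamma=1/2$. The model has no counterpart of cases (ii) and (iii), which are Poisson effects. For instance, when $\Lambda_j\asymp1$, case (iii) places the threshold at $\log K_j/\log\log K_j$.

The threshold also limits the constant in the bound of \cite{BD}. Take balanced weights, $f\equiv1$ and $R_j=B^{j(d+s)}$. Suppose that $d_W(\Ut_j,Z)\le C(n)B^{-jd/2}$ for all $n$ and all $j\ge j_0$. Choosing $j=\lfloor n/(\gamma d\log B)\rfloor$ with $\gamma>1/2$ in Theorem \ref{thm:A}(i) gives $C(n)\ge c_\gamma e^{n/(2\gamma)}$ for large $n$. Hence $C(n)\ge e^{(1-o(1))n}$.

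For a fixed degree, the analysis of \cite{BD} distinguishes whether the first chaos, the last chaos or all chaoses dominate. For a growing degree, Lemma \ref{lem:moment} shows that $\E U_{j,k}^2$ concentrates on the chaoses of order $(1+o(1))r_k^2$. When $|\theta_k|\asymp\sqrt n$, these orders are far from both $1$ and $n$. When $|\theta_k|\asymp n$, the radius $r_k$ stays bounded, and the limit need not be Gaussian. The following example is related to the non-normal limit of van Es and Helmers \cite{vEH} for a single symmetric polynomial.

\begin{proposition}\label{prop:lognormal}
Assume that the weights are balanced, $\log K_j=o(n_j\log n_j)$ and $n_j^2=o(S_j)$. There are $f_j\in\F$ with $\Theta_j\sim n_j$ such that $\Ut_j$ converges in law to $(e^{Z-1/2}-1)/\sqrt{e-1}$.
\end{proposition}

\begin{proof}
Let $f=1+nR^{-1/2}\psi_1/\|\psi_1\|_{L^2(dx)}$. As after \eqref{eq:spikes}, $f\in\F$, $\theta_k=(1+o(1))n\varrho_{k1}$, and at most $Cn$ indices have $|\theta_k|\ge1$. Lemma \ref{lem:sep}, for the uniform density and small real $z=\pm z'$, gives $|\varrho_{k1}|\le1-c$ for $k\ne1$.

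Let $V_k=U_{j,k}/\|\psi_k\|_{L^2(\mu)}^n$. By \eqref{eq:chaos}, $\E V_k^2\le y^{2n}e^{n^2/y^2}$ for every positive $y\ge|\theta_k|$. For $k\neq1$, use this with $y=(1-c/2)n$ if $|\theta_k|\ge1$, and use \eqref{eq:m} otherwise. This gives
\[
\sum_{k\ne1}\|V_k\|_2\le Cn\big((1-c/2)n\big)^n+K\sqrt{n!}\,e^{\sqrt n}\le e^{-c'n}\theta_1^n .
\]
The factors $\|\psi_k\|_{L^2(\mu)}^n$ agree up to $e^{o(n)}$, so these summands are negligible in $L^2$. We have $\binom np\theta_1^{-p}\to1/p!$ and $\binom np\theta_1^{-p}\le2^p/p!$. Hence $V_1/\theta_1^n$ is within $o(1)$ in $L^2$ of
\[
\sum_{p\ge0}\frac{I_p(\varphi_1^{\otimes p})}{p!}=e^{-\theta_1}\prod_{x\in N}(1+\varphi_1(x)).
\]
This variable has mean $1$ and variance $e-1$. Its logarithm is
\[
I_1(\log(1+\varphi_1))+\int(\log(1+\varphi_1)-\varphi_1)d\mu,
\]
which converges in law to $Z-1/2$ because $\|\varphi_1\|_\infty\to0$ and $\int\varphi_1^2d\mu=1$.
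\end{proof}

\section{Auxiliary results}\label{sec:aux}
The first lemma does not involve the degree. It shows that the tilted intensities attached to two different nodes are far apart, even when the nodes are neighbours.

\begin{lemma}\label{lem:sep}
For large $j$, all $k\ne l$ and all $z,z'\in\mathbb C$,
\[
\int\big(|1+z\varphi_k|-|1+z'\varphi_l|\big)^2d\mu\ge c\big((\Re z)^2+(\Re z')^2\big).
\]
\end{lemma}

\begin{proof}
Let $\langle\zeta\rangle=|\Re\zeta|+\min\{|\zeta|,|\zeta|^2\}$. Since $\varphi_k=c_k\Psi_k$ with $c_k\asymp\Lambda^{-1/2}$, it suffices to prove that
\[
B^{jd}\int\big(|1+\zeta\Psi_k|-|1+\zeta'\Psi_l|\big)^2dx\ge c\langle\zeta\rangle^2
\qquad\text{whenever }\langle\zeta'\rangle\le\langle\zeta\rangle .
\]
Suppose that this fails. Then there is a sequence, with $j\to\infty$ and $\zeta\neq0$, along which the left side is $o(\langle\zeta\rangle^2)$. Define, for real $y$,
\[
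g(y)=\frac{|1+\zeta y|-1}{\langle\zeta\rangle},\qquad
\tilde g(y)=\frac{|1+\zeta'y|-1}{\langle\zeta\rangle}.
\]
The slope of $y\mapsto|1+\zeta y|$ is at most $|\zeta|$ in absolute value, and at most $2(|\Re\zeta|+|\zeta|^2|y|)$ where $|\zeta y|\le1/2$. So $g$ and $\tilde g$ vanish at zero and are uniformly Lipschitz on bounded intervals. Along a subsequence they converge locally uniformly to functions $g_0$ and $\tilde g_0$, and $\Re\zeta$ is always nonnegative or always nonpositive. For $y\ne0$ of the corresponding sign,
\[
|1+\zeta y|-1\ge\max\Big\{|y\Re\zeta|,\sqrt{1+|\zeta|^2y^2}-1\Big\}\ge c(y)\langle\zeta\rangle ,\qquad c(y)>0.
\]
Thus $g_0>0$ on an open half-line with endpoint zero. The function $\Psi$ takes both signs, because $\int\Psi=b(0)=0$. Hence $g_0\circ\Psi\not\equiv0$.

Use normal coordinates at $\xi_k$, rescaled by $B^j$. By \eqref{eq:scaling}, $\Psi_k\to\Psi$ locally uniformly. Along a further subsequence, either $\Psi_l\to0$, or $\Psi_l\to\Psi(\cdot-u_0)$, where $u_0\ne0$ by separation of the nodes. In the first case Fatou's lemma gives $g_0\circ\Psi\equiv0$, a contradiction. In the second case it gives $g_0\circ\Psi=\tilde g_0\circ\Psi(\cdot-u_0)$. This function is then symmetric about both $0$ and $u_0$, so it has period $2u_0$. It tends to zero at infinity, so it vanishes identically, which is again a contradiction.
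\end{proof}

In the rest of this section $n\to\infty$ and $\Theta=o(n)$, so that $\min_kr_k\to\infty$. When only one summand is involved, we drop the index $k$. Recall that $\kappa=r^2\log(2+r^2/\Lambda)$.

\begin{lemma}\label{lem:entropy}
The following hold uniformly in $\omega$.
\begin{enumerate}
\item[(a)] $H(\omega)=\kappa+O(r^2)$.
\item[(b)] $H(\omega)\ge c\kappa\cos^2\omega$.
\item[(c)] The functions $H/r^2$ have a common modulus of continuity.
\item[(d)] $H(\omega)=r^2(2\cos^2\omega+o(1))$ if $n/\Lambda\to0$.
\item[(e)] $\int\rho_\omega\log^2\rho_\omega\,d\mu\le C\kappa^2/r^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J(y,\omega)=y^{-2}\Phi(|1+ye^{i\omega}|^2)$, so that
\begin{equation}\label{eq:J}
H(\omega)=r^2\int J(r\varphi,\omega)\,\varphi^2d\mu .
\end{equation}
Uniformly in $\omega$, $J\to2\cos^2\omega$ as $y\to0$, and $J-\log y^2\to-1$ as $|y|\to\infty$. Hence $J(y,\omega)-\log(2+y^2)$ extends to a bounded, uniformly continuous function on $\R\times\T$. This proves (c) and, by \eqref{eq:phi}, (d).

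Since $\Lambda\varphi^2\le C$, we have, where $\varphi\ne0$,
\[
|\log(2+r^2\varphi^2)-\log(2+r^2/\Lambda)|\le|\log(\Lambda\varphi^2)|\le\frac{C}{\sqrt\Lambda\,|\varphi|}.
\]
Integrating against $\varphi^2d\mu$ and using \eqref{eq:phi} proves (a).

The inequality $\Phi(\rho)\ge(\sqrt\rho-1)^2$ and Lemma \ref{lem:sep} with $z'=0$ give $H\ge cr^2\cos^2\omega$. This proves (b) when $\kappa/r^2$ is below a large constant, and (a) proves it otherwise. Finally, (e) follows from \eqref{eq:phi} and the bound $\rho\log^2\rho\le Cy^2\log^2(2+y^2)$ for $\rho=|1+ye^{i\omega}|^2$.
\end{proof}

\begin{lemma}\label{lem:moment}
Let $\varpi=r^{2n}m(\theta)/(n!\,e^{r^2}\mathcal I(2a))$. Then $cn^{-1/2}\le\varpi\le1$. If $|a|\le n^{1/4}$, then $\varpi\ge(1-o(1))(2\pi n)^{-1/2}$. Moreover, the projection of $W$ on the $p$-th chaos has squared norm at most $C\,\Prob(\mathrm{Bin}(n,r^2/n)=p)$.
\end{lemma}

\begin{proof}
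Let $\mathsf p_x$ be the Poisson mass function of mean $x$. Since $\mathcal I(2a)=\sum_qa^{2q}/q!^2$,
\[
\varpi=\frac{\sum_{q\le n}\mathsf p_{r^2}(n-q)\,\mathsf p_{|a|}(q)^2}{\sum_q\mathsf p_{|a|}(q)^2}\le1 .
\]
The $q$-th term of the numerator is proportional to the squared norm of the chaos of order $n-q$. As $r^2+|a|=n$, we have $\mathsf p_{r^2}(n-q)\mathsf p_{|a|}(q)=\mathsf p_n(n)\mathsf b(q)$, where $\mathsf b$ is the mass function of $\mathrm{Bin}(n,|a|/n)$.

By Chebyshev's inequality, $\mathsf b$ gives mass at least $3/4$ to the integers $q\geq0$ within distance $2\sqrt{|a|}$ of $|a|$. On these integers $\mathsf p_{|a|}(q)\ge c\max\mathsf p_{|a|}$. Indeed, for $|a|<1/9$ only $q=0$ occurs, and otherwise this follows from Stirling's formula. Hence
\[
\sum_q\mathsf b(q)\mathsf p_{|a|}(q)\ge c\max\mathsf p_{|a|}\ge c\sum_q\mathsf p_{|a|}(q)^2 .
\]
This gives $\varpi\ge c\,\mathsf p_n(n)\ge cn^{-1/2}$. It also bounds the share of the chaos of order $n-q$ by $C\mathsf b(q)$.

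The law proportional to $\mathsf p_{|a|}^2$ has second moment $a^2$. If $|a|\le n^{1/4}$, it concentrates on $q\le n^{1/3}$, where $\mathsf p_{r^2}(n-q)\sim(2\pi n)^{-1/2}$. This proves the remaining claim.
\end{proof}

The next lemma writes $W$ as a superposition of square roots of Poisson likelihood ratios. It is modelled on the representation of a number state as a superposition of coherent states in quantum optics \cite{Glauber}. Let $L_\omega=L[\rho_\omega]$.

\begin{lemma}\label{lem:contour}
There are complex random variables $\Gamma_\omega$ such that
\[
W=\int_\T\Gamma_\omega\,d\omega,\qquad |\Gamma_\omega|=\chi(\omega)\sqrt{L_\omega},\qquad
\chi(\omega)=\frac{e^{a\cos\omega}}{\sqrt{\varpi\,\mathcal I(2a)}} .
\]
Writing $W^A=\int_A\Gamma_\omega\,d\omega$ for measurable $A\subset\T$, we have:
\begin{enumerate}
\item[(a)] $\int_\T\chi\,d\omega\le C\sqrt r$, and $\chi\le C\sqrt r$ on $\{|\cos\omega|\le1/2\}$;
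\item[(b)] $\E|W^A|^2\le C\sqrt n\,\nu(A)$;
\item[(c)] $\E|W^A|^2\le(1+o(1))\nu(A)$, uniformly in $A$, if $|a|\le n^{1/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The coefficient of $z^n$ in $G(z)=\prod_{x\in N}(1+z\varphi(x))$ is $\sqrt{m(\theta)/n!}\,W$. Cauchy's formula gives the representation with
\[
\Gamma_\omega=\big(\varpi e^{r^2}\mathcal I(2a)\big)^{-1/2}e^{-in\omega}G(re^{i\omega}),
\]
since $|G(re^{i\omega})|^2=L_\omega e^{2a\cos\omega+r^2}$.

We have $\mathcal I(x)\asymp e^{|x|}(1+|x|)^{-1/2}$. By Lemma \ref{lem:moment}, both quantities in (a) are therefore at most $Cn^{1/4}(1+|a|)^{-1/4}$. This proves (a), because $n=r^2+|a|\le r^2(1+|a|)$. For (b), note that $\|W^A\|_2\le\int_A\chi\,d\omega\le\sqrt{\nu(A)/\varpi}$.

By \eqref{eq:pgf},
\begin{align*}
\big|\E\, G(re^{i\omega})\overline{G(re^{i\omega'})}\big|
&=e^{a\cos\omega+a\cos\omega'+r^2\cos(\omega-\omega')}\\
&\le\tfrac12\big(e^{2a\cos\omega}+e^{2a\cos\omega'}\big)e^{r^2\cos(\omega-\omega')}.
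\end{align*}
Integrating over $A\times A$ gives $\E|W^A|^2\le\varpi^{-1}e^{-r^2}\mathcal I(r^2)\nu(A)$. If $|a|\le n^{1/4}$, then $e^{-r^2}\mathcal I(r^2)\sim(2\pi n)^{-1/2}$, and (c) follows from Lemma \ref{lem:moment}.
\end{proof}

\begin{proposition}\label{prop:tail}
For every $\eps>0$, uniformly in $t\in\R$,
\[
\nu(H\le t-2\eps\kappa)-o(1)\le\E W^2\one\{W^2\le e^t\}\le\nu(H\le t+2\eps\kappa)+o(1).
\]
\end{proposition}

\begin{proof}
Let $\Omega=\{W^2\le e^t\}$ and $\mathcal T_\omega=\{|\log L_\omega-H(\omega)|\le\eps\kappa/2\}$. By \eqref{eq:tilt}, Lemma \ref{lem:entropy}(e) and Chebyshev's inequality, $\E L_\omega\one_{\mathcal T_\omega^c}\le C(\eps r)^{-2}$. Hence
\[
\E|W|\sqrt{L_\omega}\,\one_{\mathcal T_\omega^c}\le C/(\eps r).
\]
If $H(\omega)\ge t+\eps\kappa$, then $|W|\sqrt{L_\omega}\le e^{-\eps\kappa/4}L_\omega$ on $\Omega\cap\mathcal T_\omega$. So, if $H\ge t+\eps\kappa$ outside a set $A$, Lemma \ref{lem:contour}(a) gives
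\[
\big|\E\, W\one_\Omega W^{A^c}\big|\le C\sqrt r\,\big(e^{-\eps\kappa/4}+(\eps r)^{-1}\big)=o(1).
\]
Since $W=W^A+W^{A^c}$, we get $\E W^2\one_\Omega\le\frac12\E W^2\one_\Omega+\frac12\E|W^A|^2+o(1)$. That is,
\begin{equation}\label{eq:up}
\E W^2\one_\Omega\le\E|W^A|^2+o(1)\qquad\text{if }H\ge t+\eps\kappa\text{ outside }A .
\end{equation}
If $H(\omega)\le t-\eps\kappa$, then $|W|\sqrt{L_\omega}\le e^{-\eps\kappa/4}W^2$ on $\Omega^c\cap\mathcal T_\omega$. The same argument gives
\begin{equation}\label{eq:down}
\E W^2\one_{\Omega^c}\le\E|W^A|^2+o(1)\qquad\text{if }H\le t-\eps\kappa\text{ outside }A .
\end{equation}

Suppose first that $|a|\le n^{1/4}$. Take $A=\{H<t+\eps\kappa\}$ in \eqref{eq:up} and $A=\{H>t-\eps\kappa\}$ in \eqref{eq:down}. Lemma \ref{lem:contour}(c) gives both bounds.

Suppose now that $|a|>n^{1/4}$. By Lemma \ref{lem:entropy}(c), there is an arc $A_0$ centered at the mode of $\nu$, of length depending only on $\eps$, on which $H$ oscillates by at most $\eps\kappa$. We have $\nu(A_0^c)\le C_\eps\exp(-c_\eps n^{1/4})$, so $\E|W^{A_0^c}|^2\to0$ by Lemma \ref{lem:contour}(b). If $H\le t+2\eps\kappa$ throughout $A_0$, the upper bound is trivial. Otherwise $H\ge t+\eps\kappa$ on $A_0$, and it follows from \eqref{eq:up} with $A=A_0^c$. Likewise, if $H>t-2\eps\kappa$ throughout $A_0$, the lower bound is trivial. Otherwise $H\le t-\eps\kappa$ on $A_0$, and it follows from \eqref{eq:down} with $A=A_0^c$.
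\end{proof}

The last result shows that the summands remain asymptotically uncorrelated after any Lipschitz truncation. Let $\mathcal G_{k,D}$ be the $\sigma$-field generated by the points of $N$ in the open ball of radius $DB^{-j}$ around $\xi_k$.

\begin{proposition}\label{prop:decor}
Let $g_k$ be $1$-Lipschitz functions with $g_k(0)=0$. For all $D,\eta>0$,
\begin{equation}\label{eq:ned}
\big\|g_k(X_k)-\E[g_k(X_k)\mid\mathcal G_{k,D}]\big\|_2\le C_\eta\sqrt{w_k}\,r_k(1+D)^{-\eta}.
\end{equation}
Moreover, uniformly in the functions $g_k$,
\[
\Var\sum_kg_k(X_k)=\sum_k\E g_k(X_k)^2+o(1).
\]
\end{proposition}

\begin{proof}
Let $\delta$ be the integral of $\varphi_k^2d\mu$ outside the ball. Conditioning on $\mathcal G_{k,D}$ multiplies the squared norm of the $p$-th chaos of $W_k$ by $(1-\delta)^p\ge1-p\delta$. Lemma \ref{lem:moment} therefore gives
\[
\|W_k-\E[W_k\mid\mathcal G_{k,D}]\|_2^2\le Cr_k^2\delta .
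\]
The left side of \eqref{eq:ned} is at most $\|g_k(X_k)-g_k(\E[X_k\mid\mathcal G_{k,D}])\|_2$. Thus \eqref{eq:ned} follows from \eqref{eq:phi}.

By Lemma \ref{lem:contour}(a), splitting the integral at $|\cos\omega|=1/2$,
\[
\int_\T\chi_k(\omega)e^{-cr_k^2\cos^2\omega}d\omega\le Cr_k^{-1/2}.
\]
We have $|W_k|\le\int\chi_k\sqrt{L_{k,\omega}}\,d\omega$. Combining this with \eqref{eq:hell} and Lemma \ref{lem:sep} gives
\[
\E|W_k|\le Cr_k^{-1/2},\qquad \E|W_kW_l|\le C(r_kr_l)^{-1/2}\quad(k\ne l).
\]
Since $|g_k(x)|\le|x|$, the first bound shows that $\sum_k(\E g_k(X_k))^2\to0$.

Let $k\ne l$ and $\bar r=\max\{r_k,r_l\}$. The two bounds above give
\[
|\Cov(g_k(X_k),g_l(X_l))|\le C\sqrt{w_kw_l}\,\bar r^{-1/2}.
\]
For $D=D_{kl}/2$, the $\sigma$-fields $\mathcal G_{k,D}$ and $\mathcal G_{l,D}$ are independent. So \eqref{eq:ned} bounds the same covariance by $C_\eta\sqrt{w_kw_l}\,\bar r(1+D_{kl})^{-\eta}$. Take the geometric mean of the two estimates with exponents $5/6$ and $1/6$, and let $\eta=6(d+1)$. This yields
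\[
\sum_{k\ne l}|\Cov(g_k(X_k),g_l(X_l))|
\le C\big(\min_kr_k\big)^{-1/4}\sum_{k,l}\frac{w_k+w_l}{(1+D_{kl})^{d+1}}\to0 .\qedhere
\]
\end{proof}

\begin{thebibliography}{HXWP21}

\bibitem[BKR89]{BKR} A.~D. Barbour, M.~Karo\'nski and A.~Ruci\'nski, A central limit theorem for decomposable random variables with applications to random graphs, \emph{J. Combin. Theory Ser. B} 47 (1989), 125--145.

\bibitem[BBM05]{BBM} G.~Ben Arous, L.~V. Bogachev and S.~A. Molchanov, Limit theorems for sums of random exponentials, \emph{Probab. Theory Related Fields} 132 (2005), 579--612.

\bibitem[BRV15]{BRV} A.~Bondarenko, D.~Radchenko and M.~Viazovska, Well-separated spherical designs, \emph{Constr. Approx.} 41 (2015), 93--112.

\bibitem[BD16]{BD} S.~Bourguin and C.~Durastanti, On high-frequency limits of $U$-statistics in Besov spaces over compact manifolds, arXiv:1607.07981.

\bibitem[BDMP14]{BDMP} S.~Bourguin, C.~Durastanti, D.~Marinucci and G.~Peccati, Gaussian approximations of nonlinear statistics on the sphere, arXiv:1407.6584.

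\bibitem[BKL02]{BKL} A.~Bovier, I.~Kurkova and M.~L\"owe, Fluctuations of the free energy in the REM and the $p$-spin SK models, \emph{Ann. Probab.} 30 (2002), 605--651.

\bibitem[CD25]{CD} M.~Castaldo and C.~Durastanti, Spherical Poisson needlets with shrinking bandwidth, arXiv:2507.05072.

\bibitem[Cha84]{Chavel} I.~Chavel, \emph{Eigenvalues in Riemannian Geometry}, Academic Press, 1984.

\bibitem[DP17]{DP} C.~D\"obler and G.~Peccati, The fourth moment theorem on the Poisson space, arXiv:1701.03120.

\bibitem[DVZ17]{DVZ} C.~D\"obler, A.~Vidotto and G.~Zheng, Fourth moment theorems on the Poisson space in any dimension, arXiv:1707.01889.

\bibitem[Dur16]{Dur} C.~Durastanti, Adaptive global thresholding on the sphere, \emph{J. Multivariate Anal.} 151 (2016), 110--132.

\bibitem[DMP12]{DMP} C.~Durastanti, D.~Marinucci and G.~Peccati, Normal approximations for wavelet coefficients on spherical Poisson fields, arXiv:1207.7207.

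\bibitem[vEH88]{vEH} A.~J. van Es and R.~Helmers, Elementary symmetric polynomials of increasing order, \emph{Probab. Theory Related Fields} 80 (1988), 21--35.

\bibitem[GM09]{GM} D.~Geller and A.~Mayeli, Continuous wavelets on compact manifolds, \emph{Math. Z.} 262 (2009), 895--927.

\bibitem[Gla63]{Glauber} R.~J. Glauber, Coherent and incoherent states of the radiation field, \emph{Phys. Rev.} 131 (1963), 2766--2788.

\bibitem[HS76]{HS} G.~Hal\'asz and G.~J. Sz\'ekely, On the elementary symmetric polynomials of independent random variables, \emph{Acta Math. Acad. Sci. Hungar.} 28 (1976), 397--400.

\bibitem[HXWP18]{HXWP} Y.~He, G.~Xu, C.~Wu and W.~Pan, Asymptotically independent $U$-statistics in high-dimensional testing, arXiv:1809.00411.

\bibitem[LP17]{LP} G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2017.

\bibitem[Lee90]{Lee} A.~J. Lee, \emph{$U$-Statistics: Theory and Practice}, Marcel Dekker, 1990.

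\bibitem[Maj99]{Major} P.~Major, The limit behavior of elementary symmetric polynomials of i.i.d.\ random variables when their order tends to infinity, \emph{Ann. Probab.} 27 (1999), 1980--2010.

\bibitem[NPW06]{NPW} F.~J. Narcowich, P.~Petrushev and J.~D. Ward, Localized tight frames on spheres, \emph{SIAM J. Math. Anal.} 38 (2006), 574--594.

\bibitem[RS13]{RS} M.~Reitzner and M.~Schulte, Central limit theorems for $U$-statistics of Poisson point processes, \emph{Ann. Probab.} 41 (2013), 3879--3909.

\bibitem[Sze75]{Szego} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\end{thebibliography}
\end{document}
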